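# Barriers to stable acceleration: sharp trade-offs between stability, convergence speed, and bias for Adam and other gradient based optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dereich, Graeber, Jentzen & Riekert compared gradient descent (GD), momentum, RMSprop, and Adam and found that only Adam combines the optimal convergence speed with a maximal stability region. We determine what this combination costs in two general classes of optimizers. Stability means boundedness on quadratic problems with time-varying Hessians, and speed is measured on fixed quadratic problems with condition number $\kappa$.

First, no stable linear optimizer is accelerated, whatever its memory and its schedule of coefficients. For symmetric Hessians the best possible rate is $1-(5.59\ldots+o(1))/\kappa$, and we identify the constant exactly.

Second, a nonlinear optimizer with fading memory, such as Adam, can be stable and accelerated only if it misses the minimizer of some stochastic quadratic problem. We prove an inequality between stability range, rate, and bias which is sharp at the optimal rate and sharp up to the factor $\kappa/(\kappa-1)$ at all other rates. Maximal stability forces maximal bias, and a stable unbiased optimizer in this class is asymptotically at most twice as fast as GD.

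Finally, we construct a nonlinear periodic optimizer which passes both barriers.

## 1 Introduction

An optimizer for deep learning should converge quickly, should not explode, and should converge to the right point. Dereich, Graeber, Jentzen & Riekert [7] introduced stability notions which apply to arbitrary gradient based optimizers. They showed that, among GD, momentum, RMSprop, and Adam [16], only Adam has both the maximal stability region and the optimal local convergence speed of [9]. However, Adam in general does not converge to the minimizer of a stochastic problem, even a quadratic one [6, 20].

These findings concern a few specific formulas. They leave open whether a better momentum scheme could be both fast and stable, and whether a better adaptive scheme could keep the stability and speed of Adam without its bias. For linear multistep methods for differential equations, the corresponding question was settled by Dahlquist's barrier theorem [4]. In this work we prove two barrier theorems for optimizers, together with matching constructions.

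### 1.1 Stability and convergence speed of general optimizers

Throughout this work let $d\in\mathbb N$, $0<\mu<L<\infty$, and
$$\kappa=\frac L\mu,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
For an interval $J$ let $\mathcal S_J$ be the set of symmetric $d\times d$ matrices with spectrum in $J$, and let $\mathcal D_J$ be the set of diagonal matrices in $\mathcal S_J$.

As in [7], an *optimizer* is a sequence $\Phi$ of measurable functions $\Phi_n\colon(\mathbb R^d)^n\to\mathbb R^d$, $n\in\mathbb N$. Given learning rates $\gamma_n$, Hessians $A_n$, data $X_n$, and an initial value $\Theta_0\in\mathbb R^d$, it generates the process
$$G_n=A_n(\Theta_{n-1}-X_n),\qquad \Theta_n=\Theta_{n-1}-\gamma_n\Phi_n(G_1,\dots,G_n).\tag{1}$$
A constant learning rate can be absorbed into $\Phi$. In the next two definitions we therefore take $\gamma_n=1$ and $X_n=0$.

**Definition 1.1 (Stability).** Let $\mathcal H$ be a set of matrices. We call $\Phi$ *$\mathcal H$-stable* if the process (1) is bounded for every $\Theta_0$ and every sequence $(A_n)$ in $\mathcal H$.

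**Definition 1.2 (Rate).** The *rate* $\rho(\Phi)$ is the infimum of all $r>0$ for which there exist $K,\eta>0$ such that $\|\Theta_n\|\le Kr^n\|\Theta_0\|$ for all $n$ whenever $\|\Theta_0\|\le\eta$ and $A_1=A_2=\dots\in\mathcal D_{[\mu,L]}$.

The optimizer $\gamma\Phi$ is $\mathcal D_J$-stable exactly if $\Phi$ is super strongly $(\{\gamma\}\times J^d)$-asymptotically stable in the sense of [7, Definition 5.5]. Varying Hessians arise whenever the mini-batch changes. Optimally tuned GD has rate $\frac{\kappa-1}{\kappa+1}\approx1-2/\kappa$, and optimally tuned momentum has the accelerated rate $q\approx1-2/\sqrt\kappa$.

### 1.2 The barrier for linear optimizers

We call $\Phi$ *linear* if $\Phi_n(g_1,\dots,g_n)=\sum_{k=1}^nh_{n,k}g_k$ with arbitrary real numbers $h_{n,k}$. This covers GD, momentum, and Nesterov's method with all parameter schedules, Chebyshev iterations, and scheduled restarts.

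**Theorem 1.3 (First barrier).** *Let $\tau=0.860\ldots$ be the solution of $\tau\tan\tau=1$ in $(0,\pi/2)$. Then*

*(i) every $\mathcal D_{[\mu,L]}$-stable linear optimizer satisfies*
$$\rho(\Phi)\ge\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}\ge1-\frac8\kappa,$$

*(ii) for $d\ge2$ the infimum of $\rho(\Phi)$ over all $\mathcal S_{[\mu,L]}$-stable linear optimizers equals*
$$1-\frac{\pi}{\tau\cos\tau}\cdot\frac1\kappa+o\Big(\frac1\kappa\Big)\quad\text{as }\kappa\to\infty,\qquad\text{where }\ \frac{\pi}{\tau\cos\tau}=5.59\ldots$$

Theorem 1.3 follows from Propositions 2.2, 2.4, and 2.6. It asks for no convergence at all under varying Hessians: boundedness alone excludes acceleration. By item (ii), a stable linear optimizer can be about $2.8$ times as fast as GD, and no faster.

### 1.3 The barrier for optimizers with fading memory

Adam avoids Theorem 1.3 by being nonlinear. The next definition describes a general class of such optimizers. Let $\ell^\infty$ be the space of bounded sequences $g=(g_0,g_1,\dots)$ in $\mathbb R^d$, where $g_k$ stands for the gradient received $k$ steps ago.

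**Definition 1.4 (Fading memory).** An optimizer $\Phi$ has *fading memory* if there is a function $\phi\colon\ell^\infty\to\mathbb R^d$ with $\phi(0)=0$ which is Fréchet differentiable at $0$ and has the following property. For every $R>0$ there is a summable sequence $(\omega_k)$ such that, whenever all arguments have norm at most $R$,
$$\|\phi(g)-\phi(h)\|\le\sum_{k\ge0}\omega_k\|g_k-h_k\|,\qquad\|\Phi_n(x_1,\dots,x_n)-\phi(x_n,\dots,x_1,0,0,\dots)\|\le\omega_n.\tag{2}$$
We call $\Phi^\circ_n(x_1,\dots,x_n)=\phi(x_n,\dots,x_1,0,0,\dots)$ the *stationary version* of $\Phi$.

All five optimizers studied in [7] have fading memory (with momentum parameter less than one), and so do their clipped versions. The update may couple the coordinates arbitrarily. For Adam, passing to $\Phi^\circ$ only removes the start-up factors $1-\alpha^n$ and $1-\beta^n$.

A *test problem* is a bounded i.i.d. sequence $(A_n,X_n)$ such that $A_n$ is diagonal and positive semidefinite, $\mathbb E[A_1]$ is invertible, and $X_n\in[0,R]^d$ for a given $R>0$. Its objective $\frac12\mathbb E\langle\theta-X_1,A_1(\theta-X_1)\rangle$ has the minimizer $\vartheta=\mathbb E[A_1]^{-1}\mathbb E[A_1X_1]\in[0,R]^d$. Put
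$$Q_b=\{\theta\in[0,R]^d\colon\|\theta-\vartheta\|_\infty\le bR\}.$$
We call learning rates *admissible* if they are non-increasing, tend to zero, and have an infinite sum.

**Definition 1.5 (Bias).** The *bias* of $\Phi$ is the infimum of all $b\in[0,1)$ with the following property: for every test problem there are an initial value and admissible learning rates such that $\operatorname{dist}(\Theta_n,Q_b)\to0$ with positive probability. If there is no such $b$, the bias is $1$.

This definition favors the optimizer, since the initial value and the learning rates may be tuned to the problem.

**Theorem 1.6 (Second barrier).** *Let $\Lambda>0$.*

*(i) Let $\Phi$ be a $\mathcal D_{[0,\Lambda]}$-stable optimizer with fading memory, bias $b<1$, and $\rho=\rho(\Phi^\circ)<1$. Then $\rho\ge q$ and*
$$\Lambda\Big(\frac1\mu-\frac1L\Big)\frac{1-\rho^2}{8\rho}\le\Big(\frac{1+b}{1-b}\Big)^2.\tag{3}$$

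*(ii) Let $\rho\in[q,1)$ and $b\in[0,1)$ satisfy*
$$\frac\Lambda\mu\cdot\frac{1-\rho}{2(1+\rho)}<\Big(\frac{1+b}{1-b}\Big)^2.\tag{4}$$
*Then there is a $\mathcal D_{[0,\Lambda]}$-stable optimizer $\Phi=\Phi^\circ$ with fading memory, rate at most $\rho$, and bias at most $b$.*

We prove Theorem 1.6 in Section 6. The left-hand side of (4) is $\frac{4\rho}{(1+\rho)^2}\cdot\frac\kappa{\kappa-1}$ times that of (3). This factor equals $1$ at $\rho=q$ and never exceeds $\frac\kappa{\kappa-1}$. For optimizers with fading memory we obtain three consequences.

- **Maximal stability forces maximal bias.** If $\rho<1$ and $\Phi$ is $\mathcal D_{[0,\Lambda]}$-stable for every $\Lambda$, then its bias is $1$. Adam has this stability property (Lemma 6.1). Hence no modification of Adam within the class keeps its stability and local linear convergence while reducing its worst-case bias.
- **Without bias one gains a factor of two over GD, and no more.** For $b=0$ and $\Lambda=L$, (3) gives $\rho\ge e^{-4/(\kappa-1)}$. For $\kappa\geq4$, (4) holds for every $\rho>\frac{\kappa-2}{\kappa+2}$.
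- **The optimal rate has an exact price.** For $\rho=q$, $\Lambda=L$, and $\kappa\ge4$, the infimum of the attainable biases is $(\kappa^{1/4}-\sqrt2)/(\kappa^{1/4}+\sqrt2)$. For $\kappa=10^4$ this is about three quarters of the range of the data.

Theorem 1.6 uses samples with vanishing or very small curvature, as produced by rare features. It makes no claim if all sample Hessians are bounded away from zero. It also does not cover rules that never forget, such as AMSGrad [20], or rules that are not differentiable at zero, such as sign descent.

### 1.4 An optimizer beyond both barriers

Theorem 1.3 allows arbitrary time dependence but requires linearity. Theorem 1.6 allows nonlinearity but requires asymptotic time invariance. Neither requirement can be dropped.

**Theorem 1.7.** *Let $\Lambda>0$ and $r>q$. Then there exist $N\in\mathbb N$ and a $\mathcal D_{[0,\Lambda]}$-stable optimizer with bias $0$ and rate at most $r$ such that $\Phi_n$ is a Lipschitz function of the last $N$ gradients, is linear near zero, and depends on $n$ only through $n\bmod N$.*

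Theorem 1.7 is Proposition 5.3 below. We stress that the rate in Definition 1.2 is a local one.

### 1.5 Literature review

The stability notions and a priori bounds for Adam on quadratic problems are due to [7]. A priori bounds and error estimates for general strongly convex problems are established in [5].

Nesterov's method can diverge under varying Hessians [1] and is exponentially sensitive to perturbations [2]. The circle criterion gives global convergence of optimally tuned momentum for sector-bounded gradients if $\kappa$ is small [23]. The best worst-case rate of momentum with constant parameters on smooth strongly convex functions is $1-8/\kappa$ to first order [11]. These results concern particular methods. In [10, 18], GD is shown to have the best *worst-case* rate on sector-type classes. This does not exclude a method that is accelerated on quadratics and merely bounded on the larger class, which is what Theorem 1.3 excludes.

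Non-convergence of Adam caused by rare large gradients goes back to [20]. The limit points of Adam are studied in [6, 8], the bias of clipping in [17], and the effect on rare tokens in [13]. ADOPT [22] is one of many proposed repairs. Hoeffding's description of unbiased estimators of zero [12] is a statistical relative of Section 4. To our knowledge, no inequality between stability, rate, and bias was known for a general class of optimizers.

Several of our tools are borrowed.

- Fading memory is a notion from systems theory [3], and the mean field in Section 4 generalizes the Adam vector field of [8].
- The proof of Proposition 2.2 resembles the three circles argument in [19].
- The factorization in Lemma 2.5 is the lossless lattice structure of filter design [24].
- The link between rates, gain margins, and the Schwarz–Pick lemma appears in [23, 25]. Proposition 3.1 adds a derivative estimate to it.
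- The shifted iterates in Section 5 are familiar from error feedback [14].
- That periodic controllers can overcome limits of time-invariant ones is known from [15].

### 1.6 Structure of this article

Section 2 treats linear optimizers. In Section 3 we attach a gain matrix to each optimizer with fading memory and show that speed requires a large gain. In Section 4 we show that stability and small bias require a small gain. Section 5 contains the nonlinear constructions. In Section 6 we treat Adam and combine these results.

## 2 Asymptotic analysis for linear optimizers

In this section we prove Theorem 1.3. Let $\mathbb B\subset\mathbb C$ be the closed disc with diameter $[\mu,L]$, and put $\Delta=\frac{L-\mu}2$ and $w_0=\frac{\kappa+1}{\kappa-1}$.

For a linear optimizer define polynomials $P_n(\lambda_1,\dots,\lambda_n)$ by
$$P_0=1,\qquad P_n=P_{n-1}-\sum_{k=1}^nh_{n,k}\lambda_kP_{k-1},$$
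and let $p_n(\lambda)=P_n(\lambda,\dots,\lambda)$. Each $P_n$ is affine in each variable, $p_n(0)=1$, and $\deg p_n\le n$. If $A_k=\lambda_k\mathrm{Id}$, then $\Theta_n=P_n\Theta_0$. Hence for every $r>\rho(\Phi)$ there is $K$ such that
$$\max_{[\mu,L]}|p_n|\le Kr^n\qquad\text{for all }n.\tag{5}$$

### 2.1 Uniform a priori bounds

**Lemma 2.1.** *Let $\Phi$ be linear. If $\Phi$ is $\mathcal D_{[\mu,L]}$-stable, then $\sup_n\max_{[\mu,L]^n}|P_n|<\infty$. If $d\ge2$ and $\Phi$ is $\mathcal S_{[\mu,L]}$-stable, then $\sup_n\max_{\mathbb B^n}|P_n|<\infty$.*

*Proof.* Let $E=[\mu,L]$ in the first case and $E=\mathbb B$ in the second. We first show that $\sup_n|P_n|<\infty$ along each sequence $(\lambda_n)\in E^{\mathbb N}$. In the first case this is immediate.

In the second case identify a plane in $\mathbb R^d$ with $\mathbb C$, let $\Theta_0=1$, and put $\bar\lambda=\frac{L+\mu}2$. Any two vectors of equal length are exchanged by a symmetric orthogonal matrix. We can therefore choose such matrices $S_n$ recursively so that $A_n=\bar\lambda\,\mathrm{Id}+|\lambda_n-\bar\lambda|S_n\in\mathcal S_{[\mu,L]}$ satisfies $A_n\Theta_{n-1}=\lambda_n\Theta_{n-1}$. Then $\Theta_n=P_n$, which is bounded by stability.

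The closed sets $\{\sup_n|P_n|\le j\}$, $j\in\mathbb N$, thus cover the compact space $E^{\mathbb N}$. By Baire's theorem one of them contains a set $U_1\times\dots\times U_N\times E^{\mathbb N}$ with nonempty relatively open $U_i\subset E$. An affine function on $E$ is bounded by a fixed multiple of its largest modulus at two given points of $U_i$. Applying this to the first $N$ variables in turn proves the claim. ∎

### 2.2 Lower bounds for the rate

**Proposition 2.2.** *Let $\Phi$ be linear and $\mathcal D_{[\mu,L]}$-stable. Then $\rho(\Phi)\ge(\kappa-1)^2/(\kappa^2+6\kappa+1)$.*

*Proof.* Let $r>\rho(\Phi)$, and let $K$ satisfy (5) and the bound of Lemma 2.1. Interpolating each variable of $P_n$ between $\mu$ and $L$ gives
$$|p_n(\lambda)|\le K\Big(\frac{|\lambda-\mu|+|\lambda-L|}{L-\mu}\Big)^n\qquad\text{for all }\lambda\in\mathbb C.$$
Substitute $\lambda=\Delta\big(w_0-\frac12(\zeta+\zeta^{-1})\big)$. The fraction becomes $\frac12(|\zeta|+|\zeta|^{-1})$, the unit circle is mapped onto $[\mu,L]$, and $\zeta=q$ is mapped to $0$. Hadamard's three circles theorem for the radii $q^2,q,1$ yields
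$$1=|p_n(0)|^2\le K^2r^n\Big(\frac{q^2+q^{-2}}2\Big)^n=K^2r^n\Big(\frac{\kappa^2+6\kappa+1}{(\kappa-1)^2}\Big)^n.$$
Now let $n\to\infty$. ∎

**Remark 2.3.** The same bound holds for every nonlinear optimizer such that each $\Phi_n$ vanishes and is differentiable at zero and such that $\sup_n\|\Theta_n\|\le K\|\Theta_0\|$ uniformly over all sequences in $\mathcal D_{[\mu,L]}$. One applies the proof to the upper left entry of $\partial\Theta_n/\partial\Theta_0$ at $\Theta_0=0$. Thus, under varying Hessians, an a priori bound $K\|\Theta_0\|+K$ for an accelerated optimizer of this kind needs its additive constant.

**Proposition 2.4.** *Let $d\ge2$, $\kappa\ge2$, and let $\Phi$ be linear and $\mathcal S_{[\mu,L]}$-stable. Then*
$$\rho(\Phi)\ge\Big(\frac{\kappa\cos\tau-1}{\kappa\cos\tau+1}\Big)^{\pi/(2\tau)}.$$

*Proof.* Let $r>\rho(\Phi)$, and let $K$ satisfy (5) and $|p_n|\le K$ on $\mathbb B$. Put $M=\tau\cos\tau$. Since $\tau=\cot\tau$, we have $M=\tau^2/\sqrt{1+\tau^2}$. On the half-plane $\operatorname{Re}\xi>0$ define
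$$s(\xi)=\frac{\xi^2}{M\sqrt{1+\xi^2}},\qquad\lambda(\xi)=L\,\frac{1-s(\xi)}{\kappa-s(\xi)}.$$
Then $\lambda(\tau)=0$.

On the segment $[-i,i]$ the boundary values of $s$ lie in $[-\infty,0]$, so there $\lambda\in[\mu,L]$. On the rest of the imaginary axis they are purely imaginary, so there $\lambda\in\partial\mathbb B$. At $\pm i$ and at infinity $\lambda$ tends to $L$.

A solution of $s(\xi)=\kappa$ satisfies $\xi^4=M^2\kappa^2(1+\xi^2)$. This quadratic equation in $\xi^2$ has one positive and one negative root. Hence $\lambda$ has exactly one pole $\xi_1$ in the half-plane. The pole is real and simple, and $\xi_1\ge M\kappa$.

It follows that
$$f(\xi)=p_n(\lambda(\xi))\Big(\frac{\xi_1-\xi}{\xi_1+\xi}\Big)^n$$
is holomorphic and bounded in the half-plane and continuous up to the boundary. It satisfies $|f|\le Kr^n$ on $[-i,i]$ and $|f|\le K$ on the rest of the boundary. The harmonic measure of $[-i,i]$ at $\tau$ is $\frac2\pi\arctan(1/\tau)=2\tau/\pi$. Since $\log|f|$ is subharmonic and bounded above,
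$$\Big(\frac{\kappa\cos\tau-1}{\kappa\cos\tau+1}\Big)^n\le\Big(\frac{\xi_1-\tau}{\xi_1+\tau}\Big)^n=|f(\tau)|\le Kr^{2\tau n/\pi}.$$
Now let $n\to\infty$. ∎

### 2.3 Stable linear optimizers with the best possible rate

The next lemma turns a polynomial which is bounded on a disc into an optimizer which is stable even for non-commuting Hessians.

**Lemma 2.5.** *Let $p$ be a real polynomial of degree at most $n$ with $|p|\le1$ on the unit circle, $p(w_0)>1$, and $\max_{[-1,1]}|p|<r^n$. Then there is an $\mathcal S_{[\mu,L]}$-stable linear optimizer with rate at most $r$.*

*Proof.* By the Fejér–Riesz theorem there is a real polynomial $\tilde p$ of degree at most $n$ with $|p|^2+|\tilde p|^2=1$ on the unit circle. Write $v(w)=(p(w),\tilde p(w))^\top=\sum_{j=0}^nv_jw^j$ with $v_j\in\mathbb R^2$.

The coefficient of $w^n$ in the identity $v(w)^\top v(1/w)=1$ shows that $v_n\perp v_0$. Choose a rotation $R_n$ with $R_n^\top v_n\in\mathbb Re_1$ and $R_n^\top v_0\in\mathbb Re_2$, and let $D(w)=\operatorname{diag}(w,1)$. Then $D(w)^{-1}R_n^\top v(w)$ is a polynomial of degree at most $n-1$ which has norm one on the circle. By induction there are rotations $R_0,\dots,R_n$ with
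$$v(w)=R_nD(w)R_{n-1}\cdots D(w)R_0e_1.$$

Let $c_k$ be the first entry of $R_kD(w_0)\cdots D(w_0)R_0e_1$. It is a real analytic function of the rotation angles and equals $w_0^k\neq0$ if all angles vanish. After an arbitrarily small change of the angles, and the corresponding change of $p$, we may therefore assume that all $c_k$ are nonzero. The two strict inequalities for $p$ persist, so $c_n=p(w_0)>1$.

We now define one block of $n$ steps starting at $x$. For $A_k\in\mathcal S_{[\mu,L]}$ the matrix $W_k=w_0\mathrm{Id}-A_k/\Delta$ has norm at most one. Letting the rotations act on pairs of vectors, put
$$(y_0,z_0)=R_0(x,0),\qquad(y_k,z_k)=R_k(W_ky_{k-1},z_{k-1}),\qquad\Theta_k=y_k/c_k.$$
We have $W_ky_{k-1}=w_0y_{k-1}-c_{k-1}G_k/\Delta$. By induction $\Theta_k-x$ is a linear combination of $G_1,\dots,G_k$ with fixed coefficients. Repeating the block thus defines a linear optimizer.

The quantity $\|y_k\|^2+\|z_k\|^2$ does not increase within a block. Hence $\|\Theta_k\|\le\|x\|/|c_k|$ and $\|\Theta_n\|\le\|x\|$, which proves stability. For a constant Hessian each block multiplies $x$ by $p(W)/c_n$, which has norm less than $r^n$. ∎

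**Proposition 2.6.** *Let $\rho_\kappa$ be the infimum of the rates of all $\mathcal S_{[\mu,L]}$-stable linear optimizers. Then $\liminf_{\kappa\to\infty}\kappa\log(1/\rho_\kappa)\ge\pi/(\tau\cos\tau)$.*

*Proof.* Let $M=\tau\cos\tau$, $s>M$, and $\eta\in(0,\pi/2)$. For $m>0$ define
$$f_n(w)=\frac1\pi\int_{\mathbb R}\big(1+(w-1)\operatorname{sech}v\big)^n\cos(mv)\operatorname{sech}v\,dv,\qquad f(x)=\frac1\pi\int_{\mathbb R}e^{x\operatorname{sech}v}e^{imv}\operatorname{sech}v\,dv.$$
Since $\int\operatorname{sech}=\pi$ and the unit disc is convex, $|f_n|\le1$ on the unit disc.

*Step 1: $f_n$ is small on $[-1,1]$.* In the strip $0\le\operatorname{Im}v\le\eta$ we have $\operatorname{Re}\operatorname{sech}v>0$ and $|\operatorname{sech}v|\le\operatorname{sech}(\operatorname{Re}v)/\cos\eta$. Shifting the contour to $\mathbb R+i\eta$ gives $|f(-x)|\le e^{-m\eta}/\cos\eta$ for all $x\ge0$.

Let $w_n\in[-1,1]$, and pass to a subsequence along which $n(1-w_n)\to x\in[0,\infty]$. If $x<\infty$, then $f_n(w_n)\to f(-x)$ by dominated convergence. If $x=\infty$, then the integrand tends to zero for every $v\ne0$, so $f_n(w_n)\to0$. Therefore
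$$\limsup_{n\to\infty}\max_{[-1,1]}|f_n|\le e^{-m\eta}/\cos\eta.\tag{6}$$

*Step 2: $f(ms)>1$ for large $m$.* Let $J_k=\int_{\mathbb R}\operatorname{sech}^k(v)\cos(mv)\,dv$. It is classical that $J_1=\pi/\cosh(\pi m/2)$ and $J_2=\pi m/\sinh(\pi m/2)$. The identity $(\operatorname{sech}^k)''=k^2\operatorname{sech}^k-k(k+1)\operatorname{sech}^{k+2}$ gives
$$J_{k+2}=\frac{k^2+m^2}{k(k+1)}J_k.$$
Thus all terms of $f(ms)=\frac1\pi\sum_k(ms)^kJ_{k+1}/k!$ are positive, and for every even $k$
$$f(ms)\ge\frac{s^k}{\cosh(\pi m/2)}\Big(\frac{m^k}{k!}\Big)^2\prod_{j<k,\ j\text{ odd}}\Big(1+\frac{j^2}{m^2}\Big).$$
Let $m\to\infty$ with $k/m\to\tau$. By Stirling's formula, $\frac1m$ times the logarithm of the right-hand side tends to
$$\tau\log s-\frac\pi2+2\tau(1-\log\tau)+\frac12\int_0^\tau\log(1+x^2)\,dx=\tau\log\frac{s\sqrt{1+\tau^2}}{\tau^2}+\tau+\arctan\tau-\frac\pi2.$$
Since $\arctan\tau=\frac\pi2-\tau$, this equals $\tau\log(s/M)>0$.

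*Step 3: conclusion.* Fix $m$ with $f(ms)>1$ and put $n=\lceil ms\kappa/2\rceil$. As $\kappa\to\infty$ we have $n(w_0-1)\to ms$, so $f_n(w_0)\to f(ms)>1$. By (6), Lemma 2.5 applies for large $\kappa$ with $r^n=2e^{-m\eta}/\cos\eta$. Hence
$$\liminf_{\kappa\to\infty}\kappa\log(1/\rho_\kappa)\ge\frac2{ms}\Big(m\eta-\log\frac2{\cos\eta}\Big).$$
Let $m\to\infty$, then $\eta\uparrow\pi/2$ and $s\downarrow M$. ∎

For diagonal Hessians, Propositions 2.2 and 2.6 place the best constant between $5.59\ldots$ and $8$. We do not know its exact value.

## 3 Convergence speed and gain

In this section and the next, $\Phi$ has fading memory. By (2), the derivative of $\phi$ at zero has the form $g\mapsto\sum_kH_kg_k$ with matrices satisfying $\sum_k\|H_k\|<\infty$. We define the *gain* $C$ and the *impulse response* $\mathcal I$ by
$$C=\sum_{k\ge0}H_k,\qquad\mathcal I(x)=\sum_{k\ge0}\phi(x\delta_k),$$
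where $x\delta_k\in\ell^\infty$ has the entry $x$ at position $k$ and zeros elsewhere. By (2), $\mathcal I$ is locally Lipschitz. The gain describes the response to small persistent gradients, and $\mathcal I(x)$ is the total response to one isolated gradient $x$ of any size.

**Proposition 3.1.** *Assume that $\rho=\rho(\Phi^\circ)<1$. Then $\rho\ge q$ and*
$$|\det C|^{1/d}\ge\Big(\frac1\mu-\frac1L\Big)\frac{1-\rho^2}{4\rho}.$$

*Proof.* Let $r\in(\rho,1)$ and $\lambda\in[\mu,L]$. Let $Y_n$ be the derivative at zero of $\Theta_0\mapsto\Theta_n$ for the optimizer $\Phi^\circ$ and the constant Hessian $\lambda\,\mathrm{Id}$. Then
$$Y_0=\mathrm{Id},\qquad Y_n=Y_{n-1}-\lambda\sum_{k=0}^{n-1}H_kY_{n-1-k},\qquad\|Y_n\|\le Kr^n.$$
Hence $U_\lambda(z)=\sum_nY_nz^n$ is holomorphic for $|z|<1/r$, and for $|z|\le1$
$$U_\lambda(z)^{-1}=(1-z)\mathrm{Id}+\lambda z\sum_kH_kz^k.$$
In particular $U_\mu(1)=(\mu C)^{-1}$. Eliminating the series between the formulas for $\lambda$ and $\mu$ gives
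$$U_\lambda(z)\big[\lambda\,\mathrm{Id}-(\lambda-\mu)(1-z)U_\mu(z)\big]=\mu U_\mu(z).\tag{7}$$
By analytic continuation (7) holds for all $|z|<1/r$.

Suppose that $(1-z)U_\mu(z)v=\frac\lambda{\lambda-\mu}v$ for some $\lambda\in(\mu,L]$. Then (7) gives $U_\mu(z)v=0$, so $v=0$. The numbers $\frac{\lambda}{\lambda-\mu}$ fill the interval $[\frac\kappa{\kappa-1},\infty)$. Therefore
$$V(z)=\mathrm{Id}-(1-\kappa^{-1})(1-z)U_\mu(z)$$
has no eigenvalue in $(-\infty,0]$ for $|z|<1/r$.

Using the principal square root, $B=(\mathrm{Id}-V^{1/2})(\mathrm{Id}+V^{1/2})^{-1}$ is thus holomorphic for $|z|<1/r$, and all its eigenvalues lie in the unit disc. Moreover,
$$B(0)=q\,\mathrm{Id},\qquad B(1)=0,\qquad B'(1)=-\frac14\Big(\frac1\mu-\frac1L\Big)C^{-1}.$$
The function $\det B$ is bounded by one and has a zero of order $d$ at $z=1$. The Schwarz lemma gives
$$|\det B(z)|\le\Big|\frac{r(1-z)}{1-r^2z}\Big|^d.$$
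Taking $z=0$ yields $q\le r$. Letting $z\to1$ yields $|\det B'(1)|^{1/d}\le r/(1-r^2)$. Now let $r\downarrow\rho$. ∎

## 4 Stability, bias, and gain

In this section we bound the gain from above. To have a small bias, an optimizer must balance a rare large gradient against many small ones, so $\mathcal I$ cannot be much smaller than $C$. Stability in turn limits $\mathcal I$.

### 4.1 The mean field of an optimizer

The *mean field* of a test problem is the continuous function
$$F(\theta)=\mathbb E\big[\phi\big(A_1(\theta-X_1),A_2(\theta-X_2),\dots\big)\big].$$

**Lemma 4.1.** *Consider a test problem with admissible learning rates. Let $Q\subset\mathbb R^d$ be compact, and assume that $\operatorname{dist}(\Theta_n,Q)\to0$ with positive probability. Then $\max_Q\langle\ell,F\rangle\ge0$ for every $\ell\in\mathbb R^d$.*

*Proof.* Choose a closed ball such that the event $E$ that $(\Theta_n)$ stays in the ball and approaches $Q$ has positive probability. Let $\Pi$ be the projection onto the ball, let $R'$ bound all gradients on the ball, and let $(\omega_k)$ belong to $R'$. We abbreviate $\Phi_n(G_1,\dots,G_n)$ by $\Phi_n$. On $E$ these vectors are bounded, so $\Theta_n-\Theta_{n-1}\to0$.

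Fix $K\in\mathbb N$ and put $\epsilon_K=R'\sum_{k\ge K}\omega_k$. For $n\ge K$ let $\theta_n=\Pi(\Theta_{n-K})$ and
$$Z_n=\phi\big(A_n(\theta_n-X_n),\dots,A_{n-K+1}(\theta_n-X_{n-K+1}),0,0,\dots\big).$$
By (2), $\limsup_n\|\Phi_n-Z_n\|\le\epsilon_K$ on $E$.

Let $\bar Z_n$ be the conditional expectation of $Z_n$ given the first $n-K$ samples. Then $\|\bar Z_n-F(\theta_n)\|\le\epsilon_K$. Along each residue class modulo $K$ the variables $Z_n-\bar Z_n$ are bounded martingale differences, so their averages tend to zero almost surely. Letting $K\to\infty$ shows that, almost surely on $E$,
$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}\langle\ell,\Phi_n\rangle\le\max_Q\langle\ell,F\rangle.$$

Suppose that the right-hand side is less than $-\eta<0$. Then the partial sums of $\langle\ell,\Phi_n\rangle+\eta$ are bounded above. Since $(\gamma_n)$ is non-increasing, summation by parts shows the same for $\gamma_n(\langle\ell,\Phi_n\rangle+\eta)$. As $\sum\gamma_n=\infty$, we obtain $\langle\ell,\Theta_n\rangle\to\infty$ almost surely on $E$, a contradiction. ∎

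**Lemma 4.2.** *Let $g_0,g_1,\dots$ be independent, equal to $x$ with probability $p$, and equal to $pu$ otherwise. Then $p^{-1}\mathbb E[\phi(g)]\to\mathcal I(x)+Cu$ as $p\downarrow0$, uniformly for $x,u$ in bounded sets.*

*Proof.* Call position $k$ *rare* if the first alternative occurs there. Let $g^{(k)}$ agree with $g$ at the positions $0,\dots,k-1$ and equal $pu$ elsewhere. Then
$$\phi(g)=\phi(g^{(0)})+\sum_{k\ge0}\big[\phi(g^{(k+1)})-\phi(g^{(k)})\big],\qquad\phi(g^{(0)})=pCu+o(p).$$
The $k$-th summand vanishes unless $k$ is rare, and it is bounded by a constant times $\omega_k$. Given that $k$ is rare, no smaller position is rare with probability at least $1-kp$. In that case the summand equals $\phi(x\delta_k)+O(p)$ by (2). Hence its expectation divided by $p$ tends to $\phi(x\delta_k)$ uniformly. Dominated convergence in $k$ completes the proof. ∎

### 4.2 Upper bounds for the gain

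We write $x\odot y$ for the componentwise product and $\mathbf 1=(1,\dots,1)$.

**Lemma 4.3.** *Let the bias of $\Phi$ be less than $b<1$, and put $t=\frac{1+b}{1-b}$. Then for all $\ell,v\in\mathbb R^d$ there is $s\in[0,1]^d$ such that*
$$\langle\ell,\mathcal I(s\odot v)\rangle\ge t^{-2}\langle\ell,Cv\rangle.$$

*Proof.* Let $y\in\mathbb R^d$ have nonzero entries. Put $D=\operatorname{diag}(|y_1|,\dots,|y_d|)$, and let $x_i=0$ if $y_i>0$ and $x_i=1$ if $y_i<0$. Consider the test problem with $R=1$ and
$$(A_n,X_n)=\begin{cases}(D,\ x)&\text{with probability }p,\\[2pt]\big(\frac p{t(1-p)}D,\ \mathbf 1-x\big)&\text{with probability }1-p.\end{cases}$$
In the coordinates $z_i=\operatorname{sgn}(y_i)(\theta_i-x_i)$ the data cube is again $[0,1]^d$, and the two gradients are
$$y\odot z\qquad\text{and}\qquad-\frac p{t(1-p)}\,y\odot(\mathbf 1-z).$$
The minimizer is $z=\frac1{1+t}\mathbf 1$. Since $\frac1{1+t}+b=\frac t{1+t}$, the set $Q_b$ lies in $Z=[0,\frac t{1+t}]^d$.

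By Lemma 4.1, for every $p$ there is a point of $Z$ at which $\langle\ell,F\rangle\ge0$. Divide by $p$ and let $p\downarrow0$. Lemma 4.2 and compactness give $z\in Z$ with
$$\langle\ell,\mathcal I(y\odot z)\rangle\ge t^{-1}\langle C^\top\ell,\ y\odot(\mathbf 1-z)\rangle.\tag{8}$$
By continuity and compactness, such a $z$ exists for every $y\in\mathbb R^d$.

Now choose $y_i=\frac{1+t}tv_i$ if $(C^\top\ell)_iv_i>0$, and $y_i=0$ otherwise. Then $y\odot z=s\odot v$ for some $s\in[0,1]^d$. Since $1-z_i\ge\frac1{1+t}$, the right-hand side of (8) is at least
$$t^{-2}\sum_i\max\{(C^\top\ell)_iv_i,0\}\ge t^{-2}\langle\ell,Cv\rangle.\qquad∎$$

**Proposition 4.4.** *Let $\Phi$ be $\mathcal D_{[0,\Lambda]}$-stable with bias $b_0<1$. Then every eigenvalue $c\in\mathbb C$ of $C$ satisfies*
$$\Lambda|c|\le2\Big(\frac{1+b_0}{1-b_0}\Big)^2.$$

*Proof.* Suppose not. Then there is $b\in(b_0,1)$ such that $t=\frac{1+b}{1-b}$ satisfies $\sigma:=|1-\Lambda ct^{-2}|>1$. Choose $u\in\mathbb C^d\setminus\{0\}$ with $u^\top C=cu^\top$. Then $\nu(\theta)=|u^\top\theta|$ is a nonzero seminorm on $\mathbb R^d$.

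*Step 1: an expanding impulse.* Given $\theta$, put $\theta^+=\theta-\Lambda t^{-2}C\theta$, so that $\nu(\theta^+)=\sigma\nu(\theta)$. Choose $\ell\in\mathbb R^d$ with $\langle\ell,\cdot\rangle\le\nu$ and $\langle\ell,\theta^+\rangle=\nu(\theta^+)$. Lemma 4.3, applied to $-\ell$ and $v=\Lambda\theta$, gives $D=\Lambda\operatorname{diag}(s)\in\mathcal D_{[0,\Lambda]}$ with
$$\nu\big(\theta-\mathcal I(D\theta)\big)\ge\langle\ell,\theta-\mathcal I(D\theta)\rangle\ge\langle\ell,\theta^+\rangle=\sigma\nu(\theta).\tag{9}$$

*Step 2: isolated impulses.* Consider (1) with $\gamma_n=1$ and $X_n=0$, and fix $\Theta_0,A_1,\dots,A_N$. If all later Hessians vanish, then the updates are summable by (2). So $\Theta_n$ converges to a point $\theta$, which we call the *rest point*.

Now set $A_T=D$ for one $T>N$ instead, and let $\theta'_T$ be the new rest point. As $T\to\infty$ we have $G_T\to D\theta$, so all gradients are bounded by some $R'$ independent of $T$. For $n\ge T$, (2) gives
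$$\|\Phi_n(G_1,\dots,G_n)-\phi(G_T\delta_{n-T})\|\le\omega_n+R'\sum_{j\le N}\omega_{n-j}.$$
The sum of the right-hand side over $n\ge T$ tends to zero. Hence $\theta'_T\to\theta-\mathcal I(D\theta)$.

*Step 3: iteration.* For $N=0$ the rest point is $\Theta_0$ plus a fixed vector, so we can choose $\Theta_0$ such that it has $\nu>0$. Fix $\sigma'\in(1,\sigma)$. Given the current rest point $\theta$, choose $D$ as in (9). Then choose $T$ so large that $\|\Theta_{T-1}-\theta\|\le1$ and $\nu(\theta'_T)\ge\sigma'\nu(\theta)$, and repeat with $N=T$.

Later choices do not affect $\Theta_{T-1}$. We thus obtain a sequence in $\mathcal D_{[0,\Lambda]}$ along which $(\Theta_n)$ is unbounded, contrary to stability. ∎

## 5 Stable nonlinear optimizers with small bias

In this section we construct the optimizers in Theorem 1.6(ii) and Theorem 1.7. Let $\chi$ be componentwise clipping to $[-1,1]$.

### 5.1 A priori bounds and convergence

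**Lemma 5.1.** *Let $b\in[0,1)$, $t=\frac{1+b}{1-b}$, $0<c<2t^2/\Lambda$, and $\psi(g)=\chi(g)+t^{-2}(g-\chi(g))$. Let $\Psi_0=0$, let $\Psi_n\colon(\mathbb R^d)^n\to[-B,B]^d$ be measurable, and let*
$$\Phi_n(g_1,\dots,g_n)=c\,\psi(g_n)+\Psi_n(g_1,\dots,g_n)-\Psi_{n-1}(g_1,\dots,g_{n-1}).$$
*Then*

*(i) $\Phi$ is $\mathcal D_{[0,\Lambda]}$-stable, and*

*(ii) for every test problem, every initial value, and all admissible learning rates with $\sum\gamma_n^2<\infty$, the process (1) converges almost surely to a point of $Q_b$.*

*Proof.* We fix one coordinate, drop its index, and write $\lambda_n$ for the corresponding entry of $A_n$.

(i) Put $Z_n=\Theta_n+\Psi_n$. Then $Z_n=Z_{n-1}-c\psi(\lambda_n\Theta_{n-1})$. The step has length at most $c+ct^{-2}\Lambda(|Z_{n-1}|+B)$, which is at most $2|Z_{n-1}|$ if $|Z_{n-1}|$ is large. If $|Z_{n-1}|>B$, the step points towards zero. Thus $|Z_n|\le|Z_{n-1}|$ outside a bounded interval, and the steps from inside this interval are bounded. This proves (i).

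(ii) Put $\gamma_0=\gamma_1$ and $Z_n=\Theta_n+\gamma_n\Psi_n$. Then
$$Z_n=Z_{n-1}-\gamma_nc\,\psi(G_n)-(\gamma_{n-1}-\gamma_n)\Psi_{n-1}.$$
The function $f(\theta)=c\,\mathbb E[\psi(\lambda_1(\theta-X_1))]$ is Lipschitz, and its difference quotients are at least $\eta=ct^{-2}\mathbb E[\lambda_1]>0$. It has a unique zero $\theta^*$, which lies in $[0,R]$. For $V_n=(Z_n-\theta^*)^2$ and the natural filtration $(\mathcal F_n)$ we obtain
$$\mathbb E[V_n\mid\mathcal F_{n-1}]\le V_{n-1}-2\eta\gamma_nV_{n-1}+e_n(1+V_{n-1}),$$
where the deterministic sequence $e_n=O(\gamma_{n-1}^2+\gamma_{n-1}-\gamma_n)$ is summable. By the Robbins–Siegmund theorem [21], such an inequality implies that almost surely $V_n$ converges and $\sum\gamma_nV_{n-1}<\infty$. Hence $\Theta_n\to\theta^*$ almost surely.

It remains to locate $\theta^*$. Let $\mathbb P'$ have density $\lambda_1/\mathbb E[\lambda_1]$, and put
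$$u=\mathbb E'[(\theta^*-X_1)^+],\qquad v=\mathbb E'[(X_1-\theta^*)^+],\qquad a=\mathbb P'(X_1<\theta^*).$$
Then $\theta^*-\vartheta=u-v$. Since $\psi(g)/g\in[t^{-2},1]$, the equation $f(\theta^*)=0$ gives $u\le t^2v$ and $v\le t^2u$. Moreover, $u\le a\theta^*$ and $v\le(1-a)(R-\theta^*)$, so $\sqrt u+\sqrt v\le\sqrt R$ by the Cauchy–Schwarz inequality. Therefore
$$|u-v|\le\frac{t-1}{t+1}(\sqrt u+\sqrt v)^2\le bR.\qquad∎$$

### 5.2 Momentum on the clipped part of the gradient

**Proposition 5.2.** *Let $\rho\in[q,1)$ and $b\in[0,1)$ satisfy (4). Put $t=\frac{1+b}{1-b}$, $\alpha=\rho^2$, and $c=\frac{1-\rho}{\mu(1+\rho)}$, and define*
$$m_0=0,\qquad m_n=\alpha m_{n-1}+(1-\alpha)\chi(g_n),\qquad\Phi_n=c\big[m_n+t^{-2}(g_n-\chi(g_n))\big].$$
*Then $\Phi=\Phi^\circ$ has fading memory, is $\mathcal D_{[0,\Lambda]}$-stable, has bias at most $b$, and has rate at most $\rho$.*

*Proof.* The rule is linear near zero and satisfies (2) with $\omega_k=O(\alpha^k)$. We have $m_n=\chi(g_n)-\frac\alpha{1-\alpha}(m_n-m_{n-1})$, and (4) says that $c\Lambda<2t^2$. Hence Lemma 5.1 applies with $\Psi_n=-\frac{c\alpha}{1-\alpha}m_n$.

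As long as no clipping occurs, a coordinate with constant curvature $\lambda\in[\mu,L]$ obeys
$$\Theta_{n+1}=\big(1+\rho^2-(1-\rho)^2\lambda/\mu\big)\Theta_n-\rho^2\Theta_{n-1}.$$
The assumption $\rho\ge q$ means that $\kappa(1-\rho)^2\le(1+\rho)^2$. So the coefficient of $\Theta_n$ lies in $[-2\rho,2\rho]$, and both characteristic roots have modulus $\rho$. Thus $|\Theta_n|\le K(n+1)\rho^n|\Theta_0|$ uniformly in $\lambda$. In particular, clipping never occurs if $\Theta_0$ is small. ∎

### 5.3 A periodic optimizer

**Proposition 5.3.** *For all $\Lambda>0$ and $r>q$ there is an optimizer with the properties stated in Theorem 1.7.*

*Proof.* We may assume that $r<1$. Let $c=1/\Lambda$ and $N\ge2$. Let $T$ be the Chebyshev polynomial of degree $N-1$ for $[\mu,L]$, normalized by $T(0)=1$. Then $|T|\le2q^{N-1}$ on $[\mu,L]$. Its zeros lie in $[\mu,L]$, so $|T'(0)|\le N/\mu$. Put
$$p(\lambda)=\big(1-(cN+T'(0))\lambda\big)T(\lambda).$$
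Then $p(0)=1$, $p'(0)=-cN$, and $\max_{[\mu,L]}|p|=O(Nq^N)$. Fix $N$ such that this maximum is less than $r^N$.

Let $s_k(\lambda)=(1-\lambda)^k$ for $0\le k\le N-2$, and define $s_{N-1}$ by
$$p(\lambda)=1-c\lambda\sum_{k=0}^{N-1}s_k(\lambda).$$
Then $s_k(0)=1$ and $\deg s_k\le k$ for all $k\le N-1$. The polynomials $s_0,\dots,s_{k-1}$ span the polynomials of degree less than $k$. Hence there are numbers $a_{k,j}$ with $s_k=1-\lambda\sum_{j=1}^ka_{k,j}s_{j-1}$.

For $i\in\mathbb N_0$ and $0\le k\le N-1$ put
$$\Psi_{iN+k}=\chi\Big(\sum_{j=1}^k(a_{k,j}-c)\,g_{iN+j}\Big),\qquad\Phi_n=cg_n+\Psi_n-\Psi_{n-1}.$$
By Lemma 5.1 with $b=0$, this optimizer is $\mathcal D_{[0,\Lambda]}$-stable and has bias $0$.

For a constant Hessian $A\in\mathcal D_{[\mu,L]}$, and as long as no clipping occurs, induction gives $\Theta_{iN+k}=s_k(A)\Theta_{iN}$ and $\Theta_{(i+1)N}=p(A)\Theta_{iN}$. Since $\|p(A)\|<r^N<1$, clipping never occurs if $\Theta_0$ is small, and the rate is at most $r$. ∎

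## 6 Stability barriers for deep learning optimizers

In this section we first place Adam in the picture and then combine the preceding sections.

### 6.1 Stability and bias of the Adam optimizer

Let $\gamma,\varepsilon>0$, $\alpha\in[0,1)$, and $\beta\in(\alpha^2,1)$. With $m_0=v_0=0$, Adam with learning rate $\gamma$ is given componentwise by
$$m_n=\alpha m_{n-1}+(1-\alpha)g_n,\qquad v_n=\beta v_{n-1}+(1-\beta)g_n^2,\qquad\Phi_n=\frac{\gamma\,m_n/(1-\alpha^n)}{\varepsilon+\sqrt{v_n/(1-\beta^n)}}.$$
The case $\alpha=0$ is RMSprop. Stability under varying curvatures is proved in [7] for compact subsets of $(0,\infty)$. The next lemma includes the value $0$.

**Lemma 6.1.** *Adam has fading memory, is $\mathcal D_{[0,\Lambda]}$-stable for every $\Lambda>0$, and has bias $1$.*

*Proof.* Let $\phi=\gamma m/(\varepsilon+\sqrt v)$, where $m=(1-\alpha)\sum_k\alpha^kg_k$ and $v=(1-\beta)\sum_k\beta^kg_k^2$. Since $\sqrt v$ is a weighted $\ell^2$ norm, (2) holds with $\omega_k=O(\beta^{k/2})$. Moreover, $\phi=\gamma m/\varepsilon+O(\|g\|_\infty^2)$. So Adam has fading memory and gain $C=(\gamma/\varepsilon)\mathrm{Id}$.

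For stability fix one coordinate. The Cauchy–Schwarz inequality and $\alpha^2<\beta$ give $K$ such that $\gamma|m_n|\le(1-\alpha)K\sqrt{v_n}$ for all $n$. In particular all steps have length at most $K$.

Suppose that $\Theta_n>0$, and let $N$ be minimal with $\Theta_N,\dots,\Theta_n>0$. Then $\Theta_N\le|\Theta_0|+K$. For $N<j\le n$ we have $G_j\ge0$, so $m_j\ge-\alpha^{j-N}|m_N|$, while $v_j\ge\beta^{j-N}v_N$. Hence $\Theta_j-\Theta_{j-1}\le K(\alpha/\sqrt\beta)^{j-N}$. Summing, and arguing symmetrically for negative values, we obtain
$$\sup_n|\Theta_n|\le|\Theta_0|+\frac K{1-\alpha/\sqrt\beta}.$$
If the bias were less than $1$, then Proposition 4.4 would bound $\Lambda\gamma/\varepsilon$ uniformly in $\Lambda$, which is impossible. ∎

### 6.2 Proofs of the main results

*Proof of Theorem 1.3.* Item (i) is Proposition 2.2. In the notation of Proposition 2.6, Proposition 2.4 gives $\limsup_{\kappa\to\infty}\kappa\log(1/\rho_\kappa)\le\pi/(\tau\cos\tau)$. Proposition 2.6 gives the matching lower bound. This proves item (ii). ∎

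*Proof of Theorem 1.6.* Under the assumptions of item (i), Proposition 3.1 shows that $\rho\ge q$. Together with Proposition 4.4 it also gives
$$\Big(\frac1\mu-\frac1L\Big)\frac{1-\rho^2}{4\rho}\le|\det C|^{1/d}\le\frac2\Lambda\Big(\frac{1+b}{1-b}\Big)^2,$$
which is (3). Item (ii) is Proposition 5.2. ∎
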